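\documentclass[12pt,centertags,oneside]{amsart}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\usepackage[a4paper,width=16.2cm,top=3cm,bottom=3cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\m}{\mathbf{m}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\vt}{\vartheta}
\DeclareMathOperator{\Prob}{Prob}
\DeclareMathOperator{\tr}{tr}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title[Threshold theorem for averages of characteristic polynomials]
{Threshold theorem for averages of characteristic polynomials of random covariance matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

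\begin{document}

\begin{abstract}
We consider $p\times n$ matrices with independent, standardized, uniformly sub-Gaussian entries and $p/n\to\phi_0\in(0,1)$. We show that the average of the characteristic polynomials of $k\to\infty$ independent copies of the associated covariance matrix becomes real-rooted at the threshold $k=n^{\gamma+o(1)}$. The exponent $\gamma$ is $1+\sqrt3$ for real entries and is the golden ratio for complex entries whose squares have mean 0. In suitable ranges below the threshold, we also obtain the exponents of the number of non-real zeros and of their height above the bulk.
\end{abstract}

\maketitle

\noindent {\bf MSC 2020:} 60B20, 30C15, 33C45.

\medskip
\noindent {\bf Keywords:} random covariance matrices, expected characteristic polynomial, Laguerre polynomials, real zeros.

\section{Introduction}

Consider a $(p\times n)$-matrix $M=[t_{ij}]$, $p\le n$, with independent centered entries of variance 1, and its covariance matrix $W:=M^*M$. Apart from $n-p$ trivial zeros, the spectrum of $W$ is the zero set of
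$$D(z):=\det(z-MM^*)=z^{p-n}\det(z-W).$$
Whatever the laws of the entries, $\E D$ is a multiple of the Laguerre polynomial $L_p^{(n-p)}$, see Dinh-Vu \cite[Lemma 3.4]{DV}. So $D$ and $\E D$ both have only real zeros. The second property does not follow from the first one, since real-rootedness is in general destroyed by averaging. It is an instance of a theorem of Marcus-Spielman-Srivastava \cite{MSS}.

We study the polynomials which interpolate between $D$ and $\E D$. Take independent copies $M_1,\ldots,M_k$ of $M$ and set
$$Q_k(z):={1\over k}\sum_{\nu=1}^k\det\big(z-n^{-1}M_\nu M_\nu^*\big).$$
The approach to the Marchenko-Pastur law in \cite[Prop. 3.1 and Th. 3.10]{DV} only needs a second moment bound for a monic random polynomial, and such a bound survives averaging. Hence the zeros of $Q_k$ obey this law for every $k$. They are real when $k=1$, and they are real again in the limit $k\to\infty$ with $n$ fixed. {\it How many samples are needed to bring all of them back to the real line?}

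Throughout the article, we assume that $\phi:=p/n$ tends to some $\phi_0\in(0,1)$ and that $\E\exp(|t_{ij}|^2/K)\le2$ for a constant $K$. The laws of the $t_{ij}$ may be different and may be discrete. We consider two cases, and we call $\gamma$ the positive root of $\gamma^2=\vt(\gamma+1)$:
\begin{align*}
&\text{all $t_{ij}$ are real:} && \vt:=2, && \gamma=1+\sqrt3;\\
&\text{all $t_{ij}$ are complex with } \E(t_{ij}^2)=0: && \vt:=1, && \gamma=(1+\sqrt5)/2.
\end{align*}
The following theorem answers the question.

\begin{theorem}\label{th_main}
Under the above hypotheses, fix $\epsilon>0$ and let $k$ depend on $n$. The following properties hold with probability tending to $1$ as $n\to\infty$.

{\rm (i)} If $k\ge n^{\gamma+\epsilon}$, all zeros of $Q_k$ are real and simple.

{\rm (ii)} If $k\to\infty$ and $k\le n^{\gamma-\epsilon}$, then $Q_k$ has non-real zeros.
\end{theorem}

We can also describe how the non-real zeros disappear. Define $E(g):=1+g-g^2/\vt$. This function decreases from 1 to 0 on $[\vt,\gamma]$. By a {\it bulk interval} we mean a compact interval of positive length contained in $\big((1-\sqrt{\phi_0})^2,(1+\sqrt{\phi_0})^2\big)$.

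\begin{theorem}\label{th_second}
Under the same hypotheses, we have the following estimates, where $o(1)$ tends to $0$ in probability.

{\rm (i)} If $\log k/\log n\to g\in(\vt,\gamma)$, the number of non-real zeros of $Q_k$ is $n^{E(g)+o(1)}$.

{\rm (ii)} Let $I$ be a bulk interval. If $k\to\infty$ and $k\le n^{\gamma-\epsilon}$ for a fixed $\epsilon>0$, the largest imaginary part of a zero of $Q_k$ in the rectangle $I+i[0,1]$ is $k^{-1/\gamma+o(1)}$.
\end{theorem}

Note that $\gamma$ cannot be seen from the second moment, which only gives the sufficient condition $k\gg n^{\vt+1}$ (use Proposition \ref{prop_test}(i) and a union bound). Its value has the following informal explanation. Near the bulk, $\log|D/\E D|$ is roughly Gaussian with variance ${\vt\over2}\log n$. With $k=n^g$ samples and $n$ locations, its largest value should be $\sqrt{\vt(1+g)}\log n$. So, as long as $g<\gamma$, there is a place where one sample outweighs the sum of all the others. We do not treat here bounded $k\ge2$, the window $k=n^{\gamma+o(1)}$ or the case $\phi_0=1$, and we have not looked for the weakest tail condition.

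The closest earlier result that we know is due to Barhoumi-Hughes-Najnudel-Nikeghbali \cite{BHNN}, following work of Bombieri-Hejhal \cite{BH} on $L$-functions. It says that for a real linear combination of a fixed number of characteristic polynomials of independent Haar matrices in $SU(N)$, the proportion of zeros on the unit circle tends to 1. We have not found the above question in the literature, even for Gaussian entries. The competition between the mean and the extreme terms of a sum also governs the zeros of the random energy model, see Derrida \cite{Derrida} and Kabluchko-Klimovsky \cite{KK}. For the second moment of $D$, see K\"osters \cite{Kosters} and \cite{DV}. For the large values of a single characteristic polynomial, see Bourgade-Lopatto-Zeitouni \cite{BLZ} and the references therein.

To obtain real zeros, we test the sign of $Q_k$ at the zeros of the Laguerre polynomial of degree $p-1$. These points are studied in Section \ref{s_Laguerre}. We then need moments of $D$ of non-integer order, with the exact exponent and close to the edges of the spectrum. They are estimated in Section \ref{s_moments}, by adding the columns of $M$ one at a time while moving the spectral parameter. This is a discrete form of the method of characteristics, see Huang-Landon \cite{HL} and von Soosten-Warzel \cite{SW}, and it is akin to the moving barriers of Srivastava-Vershynin \cite{SV}. In Section \ref{s_zeros}, we produce non-real zeros using Schottky's theorem and we complete the proofs.

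In what follows, $n$ is large. The constants $C$ and those implicit in $O(\cdot),\lesssim,\asymp$ depend only on $K,\phi_0$ and on the parameters declared to be fixed. A quantity is {\it negligible} if it is $O(n^{-N})$ for every $N$.

\section{Laguerre polynomials and test points}\label{s_Laguerre}

Set $\alpha:=n-p$ and let $P_m:=(-1)^mm!L_m^{(\alpha)}$ be the monic Laguerre polynomials, see \cite[Ch. 3 and 5]{Szego} for their classical properties. We have $\E D=P_p$ and we define
$$f:=D/P_p.$$
Let $\Sigma$ be the zero set of $P_{p-1}$. It cuts $\R$ into $p$ open intervals, each containing one simple zero of $P_p$. For $x\in\R$, define $s$ and $\omega(x)$ by
$$x=n+p+2\sqrt{np}\,s\qquad\text{and}\qquad \omega(x):=\sqrt{\max(1-s^2,0)}.$$

\begin{proposition}\label{prop_test}
{\rm (i)} For $x\in\Sigma$, we have $\E f(x)^2\lesssim n^\vt$.

{\rm (ii)} For $x\in\Sigma$, we have $P_p(x)^2\gtrsim\omega(x)^2\,n^np^px^{-\alpha}e^{x-n-p}$.

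{\rm (iii)} For $0<\delta\le1$, the number of $x\in\Sigma$ with $\omega(x)\le\delta$ is $O(n\delta^3+\sqrt{n\log n})$.
\end{proposition}

\proof
The functions $\varphi_m:=P_m(x)x^{\alpha/2}e^{-x/2}/\sqrt{m!(m+\alpha)!}$ are orthonormal on $\R^+$. The identities $xP_p'=pP_p+npP_{p-1}$ and $xP_{p-1}'=(x-n)P_{p-1}-P_p$ give
$$x\varphi_p'=\sqrt{np}\,(\varphi_{p-1}-s\varphi_p),\qquad x\varphi_{p-1}'=\sqrt{np}\,(s\varphi_{p-1}-\varphi_p).$$
Put $F:=\varphi_p^2-2s\varphi_p\varphi_{p-1}+\varphi_{p-1}^2$. Using the Christoffel-Darboux formula, we get
\begin{equation}\label{eq_CD}
\Kc:=\sum_{m<p}\varphi_m^2=\sqrt{np}\,(\varphi_p'\varphi_{p-1}-\varphi_p\varphi_{p-1}')={np\over x}F
\qquad\text{and}\qquad {dF\over ds}=-2\varphi_p\varphi_{p-1}.
\end{equation}
The ratio $\varphi_{p-1}/\varphi_p$ goes from $-\sqrt\phi$ at $x=0$ to $-\infty$ at the first zero of $P_p$. Where it equals $-1$, the positivity of $F$ forces $s>-1$. Hence $x\gtrsim n$ on $\Sigma$.

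(i) We use the expansion of \cite[Lemma 3.3]{DV}, written as
$$D(x)=\sum_\Gamma(-1)^{\#\text{components of }\Gamma}\,T(\Gamma)\,x^{p-|\Gamma|}.$$
Here $\Gamma$ is a vertex-disjoint union of single edges and of oriented cycles of length at least 4 in the complete bipartite graph on the rows and columns, and $|\Gamma|$ is the number of rows it covers. The weight $T(\Gamma)$ is the product of $|t_{ij}|^2$ over the single edges and of $\bar t_{ij}$, $t_{ij}$ alternately along the cycles. The mean of $T(\Gamma_1)\overline{T(\Gamma_2)}$ vanishes unless the two graphs have the same cycles, with the same orientations if $\vt=1$ and any orientations if $\vt=2$. It is then the product of $\E|t_{ij}|^4$ over their common single edges.

Write $\E|t_{ij}|^4=1+(\E|t_{ij}|^4-1)$, expand, and mark the edges where the second term is chosen. If the cycles and marked edges cover $l$ rows, what remains is a sum over two arbitrary matchings of the other $p-l$ rows and $n-l$ columns. This sum is $P_{p-l}(x)^2$. Let $\beta\ge2$ be a bound for the fourth moments. Counting permutations of $l$ objects with weight $\beta$ for a fixed point and $\vt$ for any other cycle, we see that the coefficient of $P_{p-l}(x)^2$ is at most
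$$\binom nl{p!\over(p-l)!}\,l!\,[y^l]{e^{(\beta-\vt)y}\over(1-y)^\vt}\le e^\beta(l+1)^{\vt-1}{n!\,p!\over(n-l)!\,(p-l)!}\cdot$$
So $\E f(x)^2\lesssim n^{\vt-1}(1+\Kc/\varphi_p^2)$. On $\Sigma$, we have $F=\varphi_p^2$ and thus $\Kc/\varphi_p^2=np/x\lesssim n$.

(ii) For $|s|<1$, we have $F\ge2(1-|s|)|\varphi_p\varphi_{p-1}|$, so $|d\log F/ds|\le(1-|s|)^{-1}$ by \eqref{eq_CD}. If $F_0$ is the value of $F$ at $s=0$, we deduce that $(1-|s|)F_0\le F\le(1-|s|)^{-1}F_0$. Recall that $\Kc$ is the mean density of eigenvalues of $MM^*$ for complex Gaussian entries. By the Marchenko-Pastur law \cite{BS}, the integral of $\Kc\,dx$ over $|s|\le1/2$ is $\gtrsim n$. It follows that $F_0\gtrsim1/n$, so $\varphi_p^2\gtrsim\omega^2/n$ on $\Sigma$. We conclude using Stirling's formula.

(iii) By \cite[Cor. 2.6]{DV}, the number of zeros of $P_p(nz)$ in any interval differs by $O(\sqrt{n\log n})$ from the Marchenko-Pastur prediction. For the set $\{\omega\le\delta\}$, this prediction is $O(n\delta^3)$. The assertion follows by interlacing.
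\endproof

\section{Moments of the characteristic polynomial}\label{s_moments}

The two propositions below contain all the further information on $D$ that we need.

\begin{proposition}\label{prop_real}
Fix a real number $r\ge2$. Uniformly for $x\in\Sigma$ with $\omega(x)\ge n^{-1/6}$,
$$\E|f(x)|^r\le n^{\vt r^2/4+o(1)}\,\omega(x)^{-1}.$$
\end{proposition}

\begin{proposition}\label{prop_bulk}
Fix a bulk interval $I$ and $\epsilon>0$, and set $\Bc:=nI+i[n^\epsilon,2n]$. Consider $z_1,z_2\in\Bc$ with $y:=\Im z_1\le\Im z_2\le2y$ such that $z_1=z_2$ or $|z_1-z_2|\ge y/4$. Define $\ell:=\log(n/y)$.

{\rm (i)} For fixed $r\ge2$, we have
$$\E|f(z_1)f(z_2)|^{r/2}\lesssim e^{\vt r^2\ell/4}\Big({y\over|z_1-\bar z_2|}\Big)^{\vt r^2/8}.$$

{\rm (ii)} Fix $g,A>0$. If $z_2=z_1+iy/4$ and $\ell\to\infty$, then
$$\Prob\Big\{\big|\log|f(z_1)|-g\ell\big|\le2,\ \ \log|f(z_2)|\ge g\ell+A\Big\}\gtrsim\ell^{-1/2}e^{-g^2\ell/\vt}.$$
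\end{proposition}

Their proofs take four lemmas and some notation. Let $\Omega$ be the set of $z=x+iy$ with $\omega(x)\ge n^{-1/6}$ and $0<y\le2n$. For $z\in\Omega$, write
$$z=n+p+\sqrt{np}\,(q+1/q),\qquad q=|q|e^{-i\psi},\quad |q|<1,\quad 0<\psi<\pi.$$
Then $2s=(|q|^{-1}+|q|)\cos\psi$ and $y=\sqrt{np}\,(|q|^{-1}-|q|)\sin\psi$. On a vertical line, $\sin\psi$ is non-decreasing in $y$ and starts from $\omega(x)$. For $0\le j\le n$, define
$$u:=|\Im q|,\qquad c:=1+\sqrt\phi\,q,\qquad w_j:=z-(n-j)c,\qquad \eta_j:=\Im w_j,$$
$$v_j:={1\over n|q|^{-2}-j},\qquad a_j:={1\over nq^{-2}-j},\qquad \rho_j:=\eta_j^2v_j,\qquad \rho=\rho(z):=\rho_n.$$
We have $|q|\asymp|c|\asymp1$, $u\gtrsim\omega(x)$, $|a_j|\le v_j$, and by direct computation
\begin{equation}\label{eq_basic}
w_0={\sqrt{np}\,c\over q},\qquad 1-{p\over w_0}={1\over c},\qquad \eta_jv_j=\sqrt\phi\,u=|c|^2\Im{1\over c}\cdot
\end{equation}
In particular, $\rho_jv_j=\phi u^2\le1$, $\eta_j\ge\rho_j\ge\rho$, $\rho\asymp y\sin\psi$ and $\rho(x+2in)\asymp n$. When $\rho\ge2$, comparison with integrals gives, for fixed $\sigma>0$,
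\begin{equation}\label{eq_sums}
\sum_{j<n}v_j\lesssim\log n,\qquad \sum_{l<j}v_l^{1+\sigma}\lesssim v_j^\sigma,\qquad \sum_{j<n}v_j\rho_j^{-\sigma}\lesssim\rho^{-\sigma}.
\end{equation}

We will compare $D$ with $U(z):=w_0^p\,c^{-n}e^{n(c-1)}$. By \eqref{eq_basic}, $U'/U=1-1/c$, so $\partial_y\log|U|=\Im(1/c)\asymp\sin\psi$. At $y=0$, we have $|c|^2=x/n$. Hence
\begin{equation}\label{eq_U}
|U(x)|^2=n^np^px^{-\alpha}e^{x-n-p}\qquad\text{and}\qquad |U(x)|\le|U(z)|\le e^{C\rho(z)}|U(x)|.
\end{equation}

Let $\m_1,\ldots,\m_n$ be the columns of $M$ and $\E_j$ the conditional expectation given the first $j$ of them. Define
$$B_j:=\sum_{l\le j}\m_l\m_l^*,\quad D_j(w):=\det(w-B_j),\quad G_j(w):=(w-B_j)^{-1},\quad h_j:=1-\tr G_j.$$
We follow the quantities below, where $H$ is a deterministic matrix of operator norm at most 1. They all vanish for $j=0$:
\begin{align*}
X_j&:=\eta_j\big(h_j(w_j)-1/c\big), & Z_j&:=\eta_j^2(\hat a_j-a_j)\quad\text{with}\quad \hat a_j:=c^2\tr G_j(w_j)^2,\\
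X_j^H&:=\eta_j\tr H\big(G_j(w_j)-1/w_0\big), & Y_j&:=\eta_j\Big(\sum_i|G_j(w_j)_{ii}-1/w_0|^2\Big)^{1/2}.
\end{align*}
Note that $X_j=-X_j^{\rm id}$. We say that $j$ is {\it regular} if $|X_j|\le\rho_j^{9/10}$. Finally, set $\theta_j:=a_j/v_j$. We have $|\theta_0|=1$, and $\theta_{j+1}/\theta_j=(1-v_j)/(1-a_j)$ has modulus at most 1.

Denote by $\|\cdot\|_2$ the Hilbert-Schmidt norm and by $\|\xi\|_{\exp}$ the least $\sigma$ such that $\E_je^{|\xi|/\sigma}\le2$. For a matrix $A$ depending on the first $j$ columns and $\m:=\m_{j+1}$, the Hanson-Wright inequality \cite{RV} gives
\begin{equation}\label{eq_HW}
\|\m^*A\m-\tr A\|_{\exp}\lesssim\|A\|_2.
\end{equation}
(For complex entries, write the off-diagonal part as an average of bilinear forms in two disjoint sets of coordinates, and then separate real and imaginary parts.)

\begin{lemma}\label{lemma_step}
Assume that $\rho$ is large and $j<n$ is regular. Then
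\begin{align*}
X^H_{j+1}&=(v_j/v_{j+1})X_j^H+O\big(v_j(1+|X_j|)\big)+\xi^H_{j+1},\\
X_{j+1}&=(\theta_{j+1}/\theta_j)X_j+O\big(v_j(1+(|X_j|+|Z_j|)^2/\rho_j)\big)+\xi_{j+1},\\
Z_{j+1}&=(\theta_{j+1}/\theta_j)^2Z_j+O\big(v_j(1+|X_j|+|Z_j|^2/\rho_j)\big)+\xi'_{j+1},
\end{align*}
where the last term of each line has $\E_j$-mean $0$ and norm $\|\cdot\|_{\exp}\lesssim\sqrt{v_j}$.
\end{lemma}

\proof
Write $v,\eta$ for $v_j,\eta_j$. We have $\Im h_j(w)=\Im w\,\|G_j(w)\|_2^2\ge\Im w\,|h_j'(w)|$, so $|h_j'/h_j|\le1/\Im w$. By regularity and \eqref{eq_basic}, $|h_j(w_j)|\asymp1$ and $\Im h_j(w_j)\asymp\eta v$. Thus, on the disc $|w-w_j|\le\eta/2$, the functions $G:=G_j(w)$ and $h:=h_j(w)$ satisfy
\begin{equation}\label{eq_disc}
|h|\asymp1,\qquad \|G\|_2^2\lesssim v,\qquad \|G\|\le2/\eta.
\end{equation}
Define $\Delta=\Delta(w)$ by $1-\m^*G\m=h(1+\Delta)$. It is centered and $\|\Delta\|_{\exp}\lesssim\sqrt v$ by \eqref{eq_HW}. The Sherman-Morrison formula gives
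$$\tr HG_{j+1}(w)-\tr HG=\Upsilon:={\m^*GHG\m\over1-\m^*G\m}\cdot$$
The numerator is at most $\|G\m\|^2$ in modulus and the denominator has imaginary part $\Im w\,\|G\m\|^2$. So $|\Upsilon|\le2/\eta$. Now
$$R:=\Upsilon-{\tr HG^2\over h}={\m^*GHG\m-\tr GHG\over h}-\Upsilon\Delta.$$
We deduce that $\|R\|_{\exp}\lesssim\sqrt v/\eta$ and $\E_jR=-\E_j(R\Delta)=O(v/\eta)$.

Apply this at the point $w+c$. By \eqref{eq_disc}, the derivatives of $\tr HG^2$ and $h^{-1}\tr HG^2$ are $O(v/\eta)$. So Taylor's formula yields, for $|w-w_j|\le\eta/4$,
\begin{equation}\label{eq_step}
\tr HG_{j+1}(w+c)=\tr HG+(1/h-c)\tr HG^2+\Rc(w),
\end{equation}
where $\Rc$ is holomorphic, $\E_j\Rc=O(v/\eta)$ and $\|\Rc-\E_j\Rc\|_{\exp}\lesssim\sqrt v/\eta$. By Cauchy's formula, $\eta\Rc'(w_j)$ satisfies the same bounds.

At $w=w_j$, we have $1/h-c=-c^2(X_j/\eta)(1+O(|X_j|/\eta))$. Since $\eta_{j+1}/\eta_j=v_j/v_{j+1}=1-v$, the first identity follows. For $H={\rm id}$, we get
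$$X_{j+1}=(1-v)(1+\hat a_j)X_j+O(v+v|X_j|^2/\eta)+\xi_{j+1}.$$
This is the second identity, because $\hat a_j=a_j+vZ_j/\rho_j$ and $v|X_j|\le1$. The derivative of \eqref{eq_step} at $w_j$, for $H={\rm id}$, reads
$$\hat a_{j+1}=\hat a_j+\hat a_j^2+O(v|X_j|/\eta^2)-c^2\Rc'(w_j).$$
Subtract $a_{j+1}=a_j+a_j^2+O(v^3)$ and multiply by $\eta_{j+1}^2$. As $\eta v\le1$ and $v|Z_j|\lesssim1$, we obtain the third identity.
\endproof

We call $t$ {\it admissible} for $z$ if $(\log n)^{2/3}\le t\le\rho(z)^{3/4}$. For such a $t$ and a large constant $C_0$, define
$$\Lambda_j^*:=\min(\log n,\rho_j^{1/100})\qquad\text{and}\qquad T_j:=C_0\,t\,(\Lambda_j^*)^2.$$
Let $\tau$ be the first $j\le n$ such that $|X_j|+|Z_j|+Y_j>T_j$, with $\tau=\infty$ if there is none. Every $j<\tau$ is regular. Set $\Gc(z,t):=\{\tau=\infty\}$.

\begin{lemma}\label{lemma_local}
For $z\in\Omega$ and $t$ admissible, $\Gc(z,t)$ fails with probability at most $\exp(-t^{5/3}/C)$.
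\end{lemma}

\proof
Put $\Lambda_j:=1+|\theta_j|\log n$ and $d:=n(q^{-2}-|q|^{-2})$, so that $|d|\asymp nu$. Since $1/\theta_l=1+v_ld$ has modulus at least 1, this modulus is comparable to $1+v_l|d|$. Moreover, $v_j|d|\asymp nu^3/\rho_j\gtrsim n^{1/2}/\rho_j$, whence $|\theta_j|\lesssim(\rho_jn^{-1/2})^{1/100}$. With \eqref{eq_sums}, we obtain
\begin{equation}\label{eq_Lambda}
\sum_{l<j}v_l|\theta_j/\theta_l|\lesssim\Lambda_j\lesssim\Lambda_j^*
\qquad\text{and}\qquad |\theta_j/\theta_l|\Lambda_l\le\Lambda_j\quad\text{for } l\le j.
\end{equation}

When $l$ is not regular, set $\xi_{l+1}=\xi'_{l+1}=\xi^H_{l+1}=0$. Consider
\begin{equation}\label{eq_mart}
\sum_{l\le j}(\theta_j/\theta_l)\xi_l,\qquad \sum_{l\le j}(\theta_j/\theta_l)^2\xi'_l,\qquad \sum_{l\le j}(v_l/v_j)\xi^H_l.
\end{equation}
These are sums of martingale differences whose conditional norms $\|\cdot\|_{\exp}$ have deterministic bounds $\sigma_l$ with $\sum\sigma_l^2\lesssim\Lambda_j$ and $\max\sigma_l\lesssim\rho^{-1/2}\le t^{-2/3}$. By Bernstein's inequality, each sum exceeds $t\Lambda_j$ in modulus with probability at most $4\exp(-t^{5/3}/C)$. Since $t^{5/3}\ge(\log n)^{10/9}$, a union bound over $j$ only changes $C$.

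Assume that the first two sums are at most $t\Lambda_j$ for all $j$. We show by induction that $|X_j|\le2t\Lambda_j$ and $|Z_j|\le C_1t\Lambda_j^2$ for a constant $C_1$. If this holds for all $l<j$, these $l$ are regular and
$$(|X_l|+|Z_l|)^2/\rho_l\lesssim C_1^2\,t\,\rho_l^{3/4+1/25-1}=o(t).$$
Solving the recursions of Lemma \ref{lemma_step} and using \eqref{eq_Lambda}, we get $|X_j|\le(t+o(t))\Lambda_j$ and
$$|Z_j|\le t\Lambda_j+C\sum_{l<j}v_l|\theta_j/\theta_l|^2\,t\Lambda_l\le C't\Lambda_j^2.$$
For large $n$, the constant $C'$ does not depend on $C_1$. So we can take $C_1=C'$.

If the third sum in \eqref{eq_mart} is also at most $t\Lambda_j$, then $\Lambda_l^*\le(v_j/v_l)^{1/100}\Lambda_j^*$ and \eqref{eq_sums} give
$$|X_j^H|\le t\Lambda_j+C\sum_{l<j}(v_l^2/v_j)\,t\Lambda_l^*\lesssim t\Lambda_j^*.$$
Now let $H$ be a diagonal matrix of independent uniform signs, independent of $M$. Given $M$, the Paley-Zygmund inequality shows that $|X_j^H|\ge Y_j/2$ with probability at least $3/16$. By Fubini's theorem, $Y_j\lesssim t\Lambda_j^*$ for all $j$, outside an event of the required probability.
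\endproof

Let $\Delta_j=\Delta_j(z)$ be the variable $\Delta(w_{j+1})$ from the proof of Lemma \ref{lemma_step}. Define
$$\kappa_{ij}:=\E|t_{i,j+1}|^4-1-\vt,\qquad \kappa_j:={1\over p}\sum_i\kappa_{ij},\qquad
\Gamma_j(q,q'):={\vt qq'\over n-jqq'}+{\kappa_jqq'\over n}\cdot$$
Let $\kappa$ be the average of the $\kappa_j$. For $|q'|\le|q|$ and $\rho\ge2$, comparison with an integral gives
\begin{equation}\label{eq_Gamma}
\sum_{j<n}\Gamma_j(q,q')=-\vt\log(1-qq')+\kappa qq'+O(v_n),\qquad \sum_{j<n}a_j=-\log(1-q^2)+O(v_n).
\end{equation}

\begin{lemma}\label{lemma_product}
Let $z\in\Omega$ and let $t$ be admissible.

{\rm (i)} On $\Gc(z,t)$, we have
$$D(z)=U(z)\exp\Big({1\over2}\sum_{j<n}a_j+O(t^2\rho^{-24/25})\Big)\prod_{j<n}(1+\Delta_j).$$
The same formula without the product holds for $P_p(z)$.

{\rm (ii)} For $j<\min(\tau,n)$, we have $\E_j\Delta_j^2=\Gamma_j(q,q)$ and $\E_j|\Delta_j|^2=\Gamma_j(q,\bar q)$, up to errors $O(v_jT_j\rho_j^{-1/2})$.
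\end{lemma}

\proof
(i) We have $D_0(w_0)=w_0^p$, $D_n(w_n)=D(z)$ and
$$D_{j+1}(w_{j+1})=D_j(w_j)\det\big(1+cG_j(w_j)\big)\,h_j(w_{j+1})\,(1+\Delta_j).$$
For $j<\tau$, the bounds \eqref{eq_disc} imply
\begin{align*}
\log\det\big(1+cG_j(w_j)\big)&=c-1-cX_j/\eta_j-\hat a_j/2+O(v_j/\eta_j),\\
c\,h_j(w_{j+1})&=1+cX_j/\eta_j+\hat a_j+O(v_j/\eta_j).
\end{align*}
The terms linear in $X_j$ cancel in the product. Since $\eta_j^{-2}=v_j/\rho_j$, this product is
$$\det\big(1+cG_j(w_j)\big)\,h_j(w_{j+1})=c^{-1}\exp\big(c-1+a_j/2+O(v_jT_j^2/\rho_j)\big).$$
We sum the errors using \eqref{eq_sums}.

For $P_p$, replace the columns by the deterministic sequence in which $\m_{j+1}$ is the sum of an orthonormal basis of eigenvectors of $B_j$. Then $\Delta=0$ and $D_{j+1}=D_j-D_j'$. This is also the recursion satisfied by $\E D_j$ in the random model, so now $D_n=P_p$. Moreover, $R=0$ for $H={\rm id}$. Hence the last two identities of Lemma \ref{lemma_step} hold with $\xi=\xi'=0$, and the induction in Lemma \ref{lemma_local} bounds $X_j$ and $Z_j$. The above computation used nothing else.

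(ii) For matrices $A,A'$, symmetric in the real case, we have
\begin{equation}\label{eq_cov}
\E_j(\m^*A\m-\tr A)(\m^*A'\m-\tr A')=\vt\tr AA'+\sum_i\kappa_{ij}A_{ii}A'_{ii}.
\end{equation}
The variable $-\Delta_j$ corresponds to $A=G_j(w_{j+1})/h_j(w_{j+1})$. This matrix differs from $cG_j(w_j)$ by $O(\sqrt{v_j}\,T_j/\rho_j)$ in Hilbert-Schmidt norm. By the bound on $Y_j$, the diagonal of $cG_j(w_j)$ differs from the constant vector $q/\sqrt{np}$ by $O(\sqrt{v_j}\,T_j\rho_j^{-1/2})$ in Euclidean norm. Finally, up to $O(v_jT_j/\rho_j)$, we have
$$c^2\tr G_j(w_j)^2=a_j\qquad\text{and}\qquad |c|^2\|G_j(w_j)\|_2^2=|c|^2\Im h_j(w_j)/\eta_j=v_j.$$
It remains to take $A'=A$ and $A'=A^*$ in \eqref{eq_cov}.
\endproof

Set $t_0:=(\log n)^{2/3}$. For $z=x+iy$ in the closure of $\Omega$, let $\zeta_0$ be the lowest point of the segment $[z,x+2in]$ at which $\rho\ge t_0^{4/3}$.

\begin{lemma}\label{lemma_moment}
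Fix $r\ge2$.

{\rm (i)} For $z\in\Omega$ and $t$ admissible, we have
$$\E\big(|D(z)/U(z)|^r1_{\Gc(z,t)}\big)\le e^{Ct}(1-|q|^2)^{-\vt r^2/4}\,|1-q^2|^{-\vt r(r-2)/4-r/2}\le e^{Ct}n^C.$$

{\rm (ii)} For $z$ in the closure of $\Omega$, the contribution to $\E|D(z)/U(z)|^r$ of the complement of $\Gc(\zeta_0,t_0)$ is negligible.
\end{lemma}

\proof
(i) For $j<\tau$, Taylor's formula and Lemma \ref{lemma_product}(ii) give
$$\E_j|1+\Delta_j|^r\le\exp\Big({r^2\over4}\Gamma_j(q,\bar q)+{r(r-2)\over4}\Re\Gamma_j(q,q)+Cv_jT_j\rho_j^{-1/2}\Big).$$
The first inequality follows by successive conditioning, using Lemma \ref{lemma_product}(i), \eqref{eq_sums} and \eqref{eq_Gamma}. For the second one, observe that $|1-q^2|\ge1-|q|^2=|q|^2/(nv_n)\gtrsim1/n$.

(ii) When the good event fails, we move upwards. Set $t_l:=2^lt_0$ and let $m$ be the first index with $t_m^{4/3}>\rho(x+2in)$. For $l<m$, let $\zeta_l$ be the lowest point of $[z,x+2in]$ where $\rho\ge t_l^{4/3}$, and put $\Gc_l:=\Gc(\zeta_l,t_l)$. Put $\zeta_m:=x+2in$ and let $\Gc_m$ be the whole probability space. We claim that for $l\le m$
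$$\E\big(|D(\zeta_l)/U(z)|^{2r}1_{\Gc_l}\big)\le n^C\exp(Ct_l^{4/3}).$$
For $l<m$, this follows from (i) and \eqref{eq_U}, since $\zeta_l=z$ or $\rho(\zeta_l)=t_l^{4/3}$. For $l=m$, we use $t_m^{4/3}\gtrsim n$ and the crude bounds
$$|D(\zeta_m)|\le|\zeta_m|^p\prod_j(1+\|\m_j\|^2/n)\qquad\text{and}\qquad |U(z)|\ge n^pe^{-Cn}.$$

Since $D$ has only real zeros, $|D(z)|\le|D(\zeta_l)|$. The complement of $\Gc_0$ is covered by the events $\Gc_l\setminus\Gc_{l-1}$ with $1\le l\le m$. By the Cauchy-Schwarz inequality and Lemma \ref{lemma_local}, its contribution is at most
$$\sum_{l\ge1}n^C\exp\big(Ct_l^{4/3}-t_l^{5/3}/C\big).$$
This is negligible because $t_0^{5/3}=(\log n)^{10/9}$.
\endproof

\noindent{\bf End of the proof of Proposition \ref{prop_real}.}
Take $z=x$ in Lemma \ref{lemma_moment}(ii) and let $q,u,\psi$ refer to $\zeta_0$. At this point $\rho=(\log n)^{8/9}$, so $|U(\zeta_0)|\le n^{o(1)}|U(x)|$ and
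$$1-|q|^2\asymp\rho/(nu^2)\lesssim n^{-2/3}\log n.$$
As $\sin^2\psi=\omega(x)^2+O((1-|q|)^2)$, we get $u\asymp\omega(x)$. We also have $|1-q^2|\ge u$ and $|D(x)|\le|D(\zeta_0)|$. So Lemma \ref{lemma_moment}(i), applied at $\zeta_0$, gives
$$\E|D(x)/U(x)|^r\le n^{\vt r^2/4+o(1)}\,\omega(x)^{\vt r(r+2)/4-r/2}.$$
By Proposition \ref{prop_test}(ii) and \eqref{eq_U}, $|P_p(x)|\gtrsim\omega(x)|U(x)|$. The exponent of $\omega(x)$ in the resulting bound for $\E|f(x)|^r$ is at least $r(r-4)/4\ge-1$.
\hfill$\square$

\medskip
\noindent{\bf End of the proof of Proposition \ref{prop_bulk}.}
Take $t=t_0$ and let $\tau$ now be the smaller of the stopping times associated to $z_1$ and $z_2$. For both points, $u\asymp1$, $\rho_j\asymp\eta_j\asymp1/v_j\asymp y+n-j$ and $T_j\le(\log n)^3$. By Lemma \ref{lemma_product}(i), we have $|P_p|\asymp|U|$ at these points, and on $\{\tau=\infty\}$
\begin{equation}\label{eq_logf}
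\log|f(z_m)|=\sum_{j<n}\log|1+\Delta_j(z_m)|+o(1),\qquad m=1,2.
\end{equation}
By Lemma \ref{lemma_moment}, each moment of $|f(z_m)|$ is at most polynomial in $n$. So Lemma \ref{lemma_local} and H\"older's inequality show that the event $\{\tau<\infty\}$ has a negligible effect on (i) and (ii).

We first extend Lemma \ref{lemma_product}(ii) to two points. Let $c,q,w_j$ refer to $z_1$, and let $c',q',w'_j$ refer to $z'\in\{z_2,\bar z_2\}$, $z'\ne z_1$, where all objects attached to $\bar z_2$ are defined by conjugation. We have
$$w_j-w_j'=\sqrt\phi\,(q'-q)\big(n/(qq')-j\big)\qquad\text{and}\qquad |w_j-w'_j|\gtrsim y.$$
The inequality is clear for $z'=\bar z_2$. For $z'=z_2$, the argument of $qq'$ stays away from $2\pi\mathbb Z$, so $|n-jqq'|\asymp n$ and $|w_j-w'_j|\asymp|z_1-z_2|$. For $j<\tau$, the resolvent identity now gives
$$cc'\tr G_j(w_j)G_j(w'_j)=cc'\,{h_j(w_j)-h_j(w'_j)\over w_j-w'_j}={qq'\over n-jqq'}+O\big(v_j(\log n)^3/y\big).$$
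Arguing as in Lemma \ref{lemma_product}(ii), we obtain
\begin{equation}\label{eq_two}
\E_j\Delta_j(z_1)\Delta_j(z')=\Gamma_j(q,q')+O(v_jn^{-2\epsilon/5}).
\end{equation}

Since $\kappa_j\ge-\vt$, the kernel $\Gamma_j$ is a power series in $qq'$ with non-negative coefficients. So there are centered Gaussian power series $N_j$ with real coefficients, independent of each other and of $M$, such that $\E N_j(q)N_j(q')=\Gamma_j(q,q')$. Denote by $q_m$ the parameter of $z_m$ and define the random vectors in $\R^2$
$$V_j:=\Big(\Re N_j(q_m)-{1\over2}\Re\Gamma_j(q_m,q_m)\Big)_{m=1,2},\qquad
V'_j:=\begin{cases}\big(\log|1+\Delta_j(z_m)|\big)_{m=1,2}&\text{if } j<\tau,\\ V_j&\text{otherwise.}\end{cases}$$
We add $N_0,\ldots,N_{j-1}$ to the conditioning in $\E_j$. Let $\lambda\in\mathbb C^2$ be bounded, with non-negative real parts. A second order Taylor expansion in the $\Delta_j(z_m)$, together with Lemma \ref{lemma_product}(ii) and \eqref{eq_two}, gives
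$$\E_je^{\lambda\cdot V'_j}=\big(1+O(v_jn^{-2\epsilon/5})\big)\,\E e^{\lambda\cdot V_j}.$$
Replace $V'_j$ by $V_j$ for $j=n-1,\ldots,0$ in turn, and bound each error by using the same estimate for $\Re\lambda$. For the sums $V:=\sum V_j$ and $V':=\sum V'_j$, we get
\begin{equation}\label{eq_Laplace}
\E e^{\lambda\cdot V'}=\E e^{\lambda\cdot V}+O\big(n^{-\epsilon/3}\,\E e^{\Re\lambda\cdot V}\big).
\end{equation}

The vector $V=(V^{(1)},V^{(2)})$ is Gaussian. On $\Bc$, we have $|1-q_1q_2|\asymp|q_1-\bar q_2|\asymp1$ and $|z_1-\bar z_2|=\sqrt{np}\,|q_1-\bar q_2|\,|1-q_1\bar q_2|/|q_1q_2|$. So by \eqref{eq_Gamma}, the mean of $V$ is bounded and
\begin{equation}\label{eq_covV}
{\rm Cov}(V^{(m)},V^{(m')})={\vt\over2}\log{n\over|z_m-\bar z_{m'}|}+\chi(z_m/n,z_{m'}/n)+O(1/y),
\end{equation}
where $\chi$ is bounded and Lipschitz, uniformly in $n$. Assertion (i) follows from \eqref{eq_logf}, \eqref{eq_Laplace} and \eqref{eq_covV} with $\lambda=(r/2,r/2)$.

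We prove (ii). Set $r:=2g/\vt$ and tilt the laws of $V$ and $V'$ by the exponential of $r$ times the first coordinate. Both normalizing constants are $\asymp e^{g^2\ell/\vt}$. Under its tilted law, the vector $\Xi:=(V^{(1)}-g\ell,\,V^{(2)}-V^{(1)})$ is Gaussian with bounded mean. By \eqref{eq_covV}, its covariance matrix is
$$\begin{pmatrix}{\vt\over2}\ell+O(1)&O(1)\\ O(1)&{\vt\over2}\log{81\over80}+o(1)\end{pmatrix}.$$
Its density is therefore $\lesssim\ell^{-1/2}$ everywhere and $\gtrsim\ell^{-1/2}$ on $\Pi:=[-1,1]\times[A+2,A+3]$. Define $\Xi'$ from $V'$ in the same way. By \eqref{eq_Laplace}, the tilted characteristic functions of $\Xi$ and $\Xi'$ differ by $O(n^{-\epsilon/3})$ on any fixed compact set.

For every $\delta>0$, there is an integrable function $\Psi\le1_\Pi$, with compactly supported Fourier transform, such that $\|1_\Pi-\Psi\|_{L^1}\le\delta$. Indeed, if $\Psi_m^\pm$ are Selberg's majorants and minorants of the two sides of $\Pi$ \cite{Vaaler}, one can take $\Psi_1^-\Psi_2^++\Psi_1^+\Psi_2^--\Psi_1^+\Psi_2^+$. For a small fixed $\delta$, the tilted mean of $\Psi(\Xi)$ is $\gtrsim\ell^{-1/2}$. By Fourier inversion, so is that of $\Psi(\Xi')$. Removing the tilt, we get
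$$\Prob(\Xi'\in\Pi)\gtrsim\ell^{-1/2}e^{g^2\ell/\vt-rg\ell}=\ell^{-1/2}e^{-g^2\ell/\vt}.$$
In view of \eqref{eq_logf}, this gives (ii).
\hfill$\square$

\section{Zeros of the averaged polynomial}\label{s_zeros}

Let $f_\nu$ be the function $f$ associated to $M_\nu$ and define
$$S(z):={1\over k}\sum_{\nu=1}^kf_\nu(z)={n^pQ_k(z/n)\over P_p(z)}\cdot$$
For fixed $r\ge2$, the inequalities of Rosenthal \cite{Rosenthal} and of Fuk-Nagaev \cite[Cor. 1.8]{Nagaev} give respectively, for non-real $z$ and for $x\in\Sigma$,
\begin{align}
\E|S(z)-1|^r&\lesssim k^{1-r}\E|f(z)|^r+\big(k^{-1}\E|f(z)|^2\big)^{r/2},\label{eq_Ros}\\
\Prob(S(x)\le0)&\lesssim k^{1-r}\E|f(x)|^r+\exp\big(-k/(C\,\E f(x)^2)\big).\label{eq_FN}
\end{align}

\begin{lemma}\label{lemma_upper}
Let $N$ be the number of $x\in\Sigma$ with $S(x)\le0$. Then $Q_k$ has at least $p-2N$ distinct real zeros. If $g>\vt$ is fixed and $k\ge n^g$, then
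$$\E N\le n^{E(g)+o(1)}+n^{\vt+1/2-g+o(1)}.$$
\end{lemma}

\proof
The polynomial $SP_p$ is real and monic of degree $p$. It changes sign in each of the $p$ intervals cut out by $\Sigma$, provided that $S>0$ at the finite endpoints. This gives the first assertion.

By Proposition \ref{prop_test}(iii), there are $O(\sqrt{n\log n})$ points of $\Sigma$ with $\omega<n^{-1/6}$. By Proposition \ref{prop_test}(i) and Chebyshev's inequality, each contributes $O(n^\vt/k)$ to $\E N$. The sum of $1/\omega$ over the other points is $O(n)$, by Proposition \ref{prop_test}(iii) and a dyadic decomposition. For these points, we use \eqref{eq_FN} and Proposition \ref{prop_real} with $r=2g/\vt$. The exponential term is negligible and $1+g(1-r)+\vt r^2/4=E(g)$.
\endproof

\begin{lemma}\label{lemma_lower}
Fix a bulk interval $I$, $g\in(\vt,\gamma)$ and $\epsilon>0$. Assume that $k\to\infty$ and $y:=nk^{-1/g}\ge n^\epsilon$. Then, with probability tending to $1$, the function $S$ has at least $k^{E(g)/g-o(1)}$ zeros in $nI+i[y/2,3y/2]$.
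\end{lemma}

\proof
Recall Schottky's theorem \cite[Ch. XII]{Conway}: if a holomorphic function on a disc omits the values $0,1$ and has modulus at most $2e^2$ at the center, then it is bounded by an absolute constant $C_S$ on the closed concentric disc of half the radius. Fix $A>0$ with ${2\over3}e^A>C_S$.

Put $\ell:=\log(n/y)$, so that $k=e^{g\ell}$. Choose $\asymp e^\ell$ points $z_m$ of imaginary part $y$, in arithmetic progression with step $2y$, such that the discs $\mathbb D_m:=\{|z-z_m|<y/2\}$ lie above $nI$. Consider the events
$$\Ac_{\nu,m}:=\Big\{e^{-2}k\le|f_\nu(z_m)|\le e^2k,\ \ |f_\nu(z_m+iy/4)|\ge e^Ak\Big\}.$$
Proposition \ref{prop_bulk}, with $r=2g/\vt$ and Markov's inequality for the upper bound, gives
$$\Prob(\Ac_{\nu,m})\gtrsim\ell^{-1/2}e^{-g^2\ell/\vt},\qquad
\Prob(\Ac_{\nu,m}\cap\Ac_{\nu,m'})\lesssim e^{-g^2\ell/\vt}(1+|m-m'|)^{-g^2/(2\vt)}.$$
Let $N'$ be the number of pairs $(\nu,m)$ for which $\Ac_{\nu,m}$ occurs. Since the samples are independent, we obtain
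$$\E N'\gtrsim\ell^{-1/2}e^{E(g)\ell},\qquad {\rm Var}\,N'\lesssim\ell\,e^{(E(g)+\sigma)\ell}\quad\text{with}\quad \sigma:=\max\Big(0,1-{g^2\over2\vt}\Big).$$
We have $E(g)>0$, and also $E(g)-1+g^2/(2\vt)=g(1-g/(2\vt))>0$ because $\gamma<2\vt$. Hence $E(g)>\sigma$ and $N'/\E N'\to1$ in probability.

We say that a pair $(\nu,m)$ is {\it spoiled} if $\Ac_{\nu',m}$ occurs for some $\nu'\ne\nu$, or if the function $S_\nu:=\sum_{\nu'\ne\nu}f_{\nu'}$ satisfies $|S_\nu-k|>k/2$ somewhere in $\mathbb D_m$. The first event has probability $O(ke^{-g^2\ell/\vt})$. For the second one, apply the submean inequality to $|S_\nu-k|^2$ on the disc of radius $3y/4$, and Proposition \ref{prop_bulk}(i) with $r=2$, a larger $I$ and a smaller $\epsilon$. Its probability is then $O(e^{\vt\ell}/k)$. Both bounds tend to 0 because $g>\vt$.

The event that $(\nu,m)$ is spoiled is independent of $\Ac_{\nu,m}$. So the mean number of spoiled pairs among those counted by $N'$ is $o(\E N')$. With probability tending to 1, at least ${1\over2}\E N'$ of the pairs counted by $N'$ are not spoiled, and they have distinct indices $m$.

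For such a pair, the function $-f_\nu/S_\nu$ is holomorphic on $\mathbb D_m$. It omits 0 because $M_\nu M_\nu^*$ is Hermitian. Its modulus is at most $2e^2$ at $z_m$ and at least ${2\over3}e^A$ at $z_m+iy/4$. By the choice of $A$, it takes the value 1. So $S$ vanishes in $\mathbb D_m$. As the discs are disjoint, the lemma follows.
\endproof

\noindent{\bf End of the proof of Theorem \ref{th_main}.}
For (i), apply Lemma \ref{lemma_upper} with $g=\gamma+\epsilon$. We have $E(g)<0$, and $\gamma>\vt+1/2$ in both the real and the complex case. So $\E N\to0$, and $Q_k$ has $p$ distinct real zeros with probability tending to 1.

For (ii), choose $g$ with $\max(\vt,\gamma-\epsilon)<g<\gamma$. Then $nk^{-1/g}$ is at least a positive power of $n$, and Lemma \ref{lemma_lower} provides non-real zeros.
\hfill$\square$

\medskip
\noindent{\bf End of the proof of Theorem \ref{th_second}.}
(i) The inequality $E(g')\ge\vt+1/2-g'$ holds at both ends of $[\vt,\gamma]$, hence on this interval by concavity. So Lemma \ref{lemma_upper}, applied with $g'<g$ close to $g$, and Markov's inequality give the upper bound. Lemma \ref{lemma_lower}, applied with $g'>g$ close to $g$, gives the lower bound.

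(ii) For $g<\gamma$ close to $\gamma$, Lemma \ref{lemma_lower} gives, with probability tending to 1, a zero of $Q_k$ in the rectangle with imaginary part at least ${1\over2}k^{-1/g}$.

Now fix $g>\gamma$ and set $r:=2\gamma/\vt$. For each power of two $L\le k^{1/g}$, cover the rectangle $nI+i[n/(2L),n/L]$ by $O(L)$ discs of radius $\delta n/L$. Here, $\delta$ is a small constant, chosen so that Proposition \ref{prop_bulk}(i) applies on the doubled discs. By \eqref{eq_Ros} and the submean inequality for $|S-1|^r$, the probability that $S$ vanishes in this rectangle is
$$\lesssim L\Big[k^{1-r}L^{\vt r^2/4}+(L^\vt/k)^{r/2}\Big]=(L^\gamma/k)^{r-1}+(L^\gamma/k)^{r/2},$$
where we used $\gamma^2=\vt(\gamma+1)$. The sum of these bounds over $L$ tends to 0. So, with probability tending to 1, $Q_k$ has no zero in $I+i[k^{-1/g},1]$. Letting $g$ tend to $\gamma$ from both sides completes the proof.
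\hfill$\square$

\end{document}
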